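# Spectral Universality in Deep Networks from the Cauchy–Binet Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennington, Schoenholz and Ganguli found a master equation for the Jacobian spectrum of a wide random network, and deduced that very deep orthogonal networks have universal limiting spectra. Rigorous versions of their argument rely on asymptotic freeness, resolvent analysis or tensor programs. We give a short, complete proof that uses none of these. By the Cauchy–Binet formula, each coefficient of the characteristic polynomial of a randomly rotated product is a positive combination of squared minors. By Jensen's inequality, it stays within a polynomial factor of its mean, which is enough to identify the spectrum. Universality then follows from one scalar identity, under weaker hypotheses on the nonlinearity than were originally assumed.

## 1 INTRODUCTION

Deep networks can train much faster when the singular values of the input-output Jacobian $J$ start out close to one [1, 2]. Pennington, Schoenholz and Ganguli [3] determined the distribution of these singular values for wide networks. Their main result has two parts. At fixed depth $L$, the spectrum of $JJ^T$ has S-transform $S_{D^2}^LS_{W^TW}^L$, which yields their master equation. As $L\to\infty$ with the variance of the spectrum held fixed, orthogonal networks approach a universal "Bernoulli" or "smooth" law, while other weight ensembles have no stable limit.

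The derivation in [3] treats the factors of $J$ as freely independent, although the slopes in a layer depend on that layer's weights. The formula was later justified for Gaussian weights by Yang [4] and Pastur [5], and for orthogonal weights by Collins and Hayase [6] and Pastur [7]. The shortest complete proof we know has four stages:

1. An invariance argument removes the dependence [6].
2. Weingarten calculus gives almost sure asymptotic freeness of Haar matrices [8].
3. Voiculescu's theorem turns freeness into a product of S-transforms [9].
4. Series inversion [3], or a limit theorem for free convolutions [10], gives the large-depth limit.

A recent derivation of the product rule for bounded unitarily invariant matrices avoids Voiculescu's theorem, but uses spherical integrals, the Weingarten formula and concentration on the unitary group [11].

Here we keep a short form of the first stage, replace the second and third by two elementary lemmas, and reduce the fourth to a change of sign. No theorem of free probability is used. The tools are the Cauchy–Binet formula, eigenvalue interlacing, the inequalities of Newton, Jensen and Hoeffding, and textbook facts about Gaussian matrices and weak convergence.

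Several ingredients come from earlier work, and we prove each in the form needed. Marcus, Spielman and Srivastava [12] showed that normalized coefficients of *expected* characteristic polynomials multiply. The relation between coefficient ratios and root distributions goes back to Van Assche, Fano and Ortolani [13]. It was expressed through the S-transform in [14], and proved using sums of Bernoulli variables in [15], a device we borrow. Volumes and exterior powers are also familiar from the study of Lyapunov exponents [16, 17], including those of random networks [18]. The step we have not seen elsewhere is the convexity bound in Section 3.2, which passes from the expected polynomial to a single realization.

## 2 PRELIMINARIES

### 2.1 Problem Setup

A network of width $N$ and depth $L$, and its Jacobian, are given by

$$
x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}+b^l,\qquad J=D^LW^L\cdots D^1W^1, \tag{1}
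$$

where $D^l=\operatorname{diag}\phi'(h^l)$. The input is deterministic and $|x^0|^2/N$ converges. The biases are independent $\mathcal N(0,\sigma_b^2)$ variables, with $\sigma_b\ge0$. We assume that $\phi$ is continuous, that $\phi'$ exists and is continuous almost everywhere, and that $|\phi(x)|+|\phi'(x)|\le Ce^{C|x|}$. This covers all the examples in [3].

Write $\rho_X$ for the empirical eigenvalue distribution of a matrix $X$. To treat all weight ensembles together, let

$$
W^l=U^lP^lV^l,
$$

where $U^l,V^l$ are Haar orthogonal and all matrices and biases are independent. We assume that, almost surely, $\|P^l\|$ is bounded in $N$ and $\rho_{P^l(P^l)^T}$ converges to a nonrandom law $\omega$ with mean $\sigma_w^2>0$. Orthogonal weights correspond to $P^l=\sigma_w\mathbf 1$. Gaussian weights correspond to Gaussian $P^l$, for which Section 4.2 checks the assumption.

Convergence of measures always means weak convergence. We enlarge the probability space when auxiliary variables are needed. Almost sure limits come from the Borel–Cantelli lemma (with fourth moments, for laws of large numbers), so it does not matter how different widths are coupled.

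### 2.2 Review of Signal Propagation

Let $h$ be a standard Gaussian variable. The variance recursion of [19] is

$$
q^1=\sigma_w^2\lim_{N\to\infty}\frac{|x^0|^2}{N}+\sigma_b^2,\qquad q^{l+1}=\sigma_w^2\,\mathbb E\,\phi(\sqrt{q^l}\,h)^2+\sigma_b^2 .
$$

We assume that every $q^l$ is positive. The next fact is standard.

**Lemma 1.** *Almost surely, $\rho_{(D^l)^2}$ converges to the law $\nu_l$ of $\phi'(\sqrt{q^l}\,h)^2$.*

*Proof.* Suppose inductively that $x=x^{l-1}$ satisfies $\sigma_w^2|x|^2/N\to q^l-\sigma_b^2$, and drop the layer index on the matrices. A Haar matrix sends an independent vector $v$ to $|v|g/|g|$, with $g$ a standard Gaussian vector. Hence $|PVx|^2=|x|^2|Pg|^2/|g|^2$, and $|Pg|^2/|g|^2\to\sigma_w^2$ by the law of large numbers.

Treating $U$ in the same way gives $h^l=c_Ng'+\sigma_bg''$, where $g',g''$ are independent standard Gaussian vectors and $c_N\to(q^l-\sigma_b^2)^{1/2}$. By the law of large numbers for the pairs $(g_i',g_i'')$, the empirical law of the $h_i^l$ tends to $\mathcal N(0,q^l)$ with bounded exponential moments. Applying $\phi'^2$ proves the claim, and integrating $\phi^2$ gives the inductive hypothesis for the next layer. ∎

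The network is *at a fixed point* if $q^l=q^*$ for all $l$. In that case put $\mu_k=\mathbb E\,\phi'(\sqrt{q^*}h)^{2k}$. It is *critical* if, in addition, $\chi=\sigma_w^2\mu_1$ equals $1$.

### 2.3 Review of the S-transform

Let $\lambda\ge0$ be a random variable with law $\rho$. Its transforms are

$$
G(z)=\mathbb E\frac1{z-\lambda},\qquad M(z)=zG(z)-1,\qquad S(z)=\frac{1+z}{z\,M^{-1}(z)} .
$$

We need $S$ only at $z=-t$ with $0<t<1$. Unless $\rho=\delta_0$, the function

$$
T(s)=-M(-1/s)=\mathbb E\frac{s\lambda}{1+s\lambda},\qquad s>0,
$$

increases strictly and continuously from $0$ to $\mathbb P(\lambda>0)$. Let $s(t)$ be its inverse, and set $s(t)=\infty$ for $t\ge\mathbb P(\lambda>0)$. Then

$$
S(-t)=\frac{1-t}{t}\,s(t)
$$

is a continuous map from $(0,1)$ to $(0,\infty]$. It determines $T$, hence $G$, hence $\rho$. We have $S_{\delta_1}\equiv1$ and $S_{\delta_0}\equiv\infty$, and multiplying $\lambda$ by $c>0$ divides $S$ by $c$.

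**Lemma 2.** *If $\rho_n\to\rho$, then $S_{\rho_n}\to S_\rho$ pointwise on $(-1,0)$. Conversely, if $S_{\rho_n}$ converges pointwise to a function with values in $(0,\infty]$, then $\rho_n$ converges to a probability law with that S-transform.*

*Proof.* If $\rho_n\to\rho$, then $T_n\to T$ pointwise. If $s<s(t)$, then $T(s)<t$, so eventually $T_n(s)<t$ and $s<s_n(t)$. The same argument applies with the inequalities reversed. Thus $s_n(t)\to s(t)$.

For the converse, fix $t$ and choose $s>0$ below every $s_n(t)$. Then $\rho_n([1/s,\infty))\le2T_n(s)\le2t$. As $t$ is arbitrary, the sequence is tight. By the first part, all subsequential limits have the stated S-transform, so they coincide. ∎

Now suppose that $\mathbb E\lambda=1$. For $a>0$, put $\zeta=a\lambda-1$ and $s=at/(1-t)$. Then $T(s)-t=t(1-t)\,\mathbb E[\zeta/(1+t\zeta)]$. Since $\zeta/(1+t\zeta)=\zeta-t\zeta^2/(1+t\zeta)$, we obtain

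$$
\Delta(a):=a-1-t\,\mathbb E\frac{(a\lambda-1)^2}{1-t+ta\lambda}\quad\text{has the sign of}\quad a-S(-t). \tag{2}
$$

Taking $a=1$ shows that

$$
S(-t)\ge1,\quad\text{with strict inequality unless }\rho=\delta_1. \tag{3}
$$

For any $\rho\neq\delta_0$, the mean and variance, finite or not, can be read off as $t\downarrow0$:

$$
\frac1{S(-t)}\to\mathbb E\lambda,\qquad\text{and}\qquad\frac{S(-t)-1}{t}\to\operatorname{Var}\lambda\quad\text{if }\mathbb E\lambda=1. \tag{4}
$$

The first limit is monotone convergence in $(1-t)/S(-t)=\mathbb E[\lambda/(1+s(t)\lambda)]$. The second follows from $\Delta(S(-t))=0$, by dominated convergence if the variance is finite and by Fatou's lemma otherwise.

## 3 MASTER EQUATION FROM MINORS

### 3.1 S-transform from Coefficients

Let $X$ be an $N\times N$ positive semidefinite matrix with eigenvalues $\lambda_i$. Define

$$
\det(\mathbf 1+sX)=\sum_{k=0}^Ne_k(X)s^k,\qquad\bar e_k(X)=e_k(X)\Big/\binom Nk .
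$$

Put $a_k(X)=\bar e_{k-1}/\bar e_k$, with $a_k(X)=\infty$ for $k>\operatorname{rank}X$, so that $\bar e_k=1/(a_1\cdots a_k)$. Newton's inequalities $\bar e_k^{\,2}\ge\bar e_{k-1}\bar e_{k+1}$ [20] say that $a_k(X)$ is nondecreasing in $k$. These ratios approximate the S-transform [14, 15]. We need a version of this fact that tolerates subexponential errors.

**Lemma 3.** *For each $N$, let $X$ be as above and let $0<a_1\le\dots\le a_N\le\infty$ be any numbers such that, uniformly in $k$,*

$$
\bar e_k(X)=\frac{e^{o(N)}}{a_1\cdots a_k}.
$$

*Let $f:(0,1)\to(0,\infty]$ be continuous. Then $S_{\rho_X}(-t)\to f(t)$ for all $t$ if and only if $a_{\lceil tN\rceil}\to f(t)$ for all $t$.*

*Proof.* The numbers $r_k=a_k\,k/(N-k+1)$ are nondecreasing, and $e_k=e^{o(N)}/(r_1\cdots r_k)$. Fix $0<t_-<t<t_+<1$, put $j=\lceil t_-N\rceil$ and $k=\lceil t_+N\rceil$, and let $s=s(t)$ be computed from $\rho_X$. We claim that

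$$
e^{-o(1)}\,r_j\le s\le e^{o(1)}\,r_k. \tag{5}
$$

If $s=\infty$, then $\operatorname{rank}X\le tN$, so $r_k=\infty$ and (5) holds. Otherwise let $K$ be a sum of independent Bernoulli variables with means $s\lambda_i/(1+s\lambda_i)$. Then

$$
\mathbb EK=tN,\qquad\mathbb P(K=n)=\frac{s^ne_n}{\det(\mathbf 1+sX)} .
$$

A most likely value $m$ of $K$ has probability at least $1/(N+1)$. By Hoeffding's inequality [21], this probability is at most $e^{-2(m-tN)^2/N}$. Hence $m=tN+o(N)$, and both $m-j$ and $k-m$ grow linearly in $N$. The inequalities $s^je_j\le s^me_m$ and $s^ke_k\le s^me_m$ give

$$
s^{m-j}\ge e^{-o(N)}r_j^{\,m-j},\qquad s^{k-m}\le e^{o(N)}r_k^{\,k-m}.
$$

Taking roots proves (5).

By (5), each of the functions $s(t)$ and $r_{\lceil tN\rceil}$ lies between nearby values of the other, up to factors tending to one. So one converges pointwise to the continuous function $tf(t)/(1-t)$ exactly when the other does. ∎

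### 3.2 Averages of Squared Minors

Write $O_{II'}$ for the submatrix of $O$ with rows $I$ and columns $I'$. The minors of a random matrix are numerous and dependent, but convexity lets us examine just one.

**Lemma 4.** *Let the $N\times N$ matrix $O$ be Haar orthogonal, or have i.i.d. centered Gaussian entries. For each $k\le N$, let $Z_k$ be a convex combination, with weights independent of $O$, of the variables*

$$
\frac{(\det O_{II'})^2}{\mathbb E(\det O_{II'})^2},\qquad|I|=|I'|=k.
$$

*Then, almost surely, $\max_k|\log Z_k|=O(\log N)$.*

*Proof.* By permutation invariance, the displayed variables have a common law. Let $\xi$ be the one with $I=I'=\{1,\dots,k\}$. We first show that

$$
\mathbb E\,\xi^{-1/4}\le k+1. \tag{6}
$$

In the Gaussian case, Gram–Schmidt writes $\xi$ as a product of independent factors $\xi_1,\dots,\xi_k$, where $j\xi_j$ is chi-squared with $j$ degrees of freedom. By $\Gamma(x+1)=x\Gamma(x)$ and Jensen's inequality,

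$$
\mathbb E\,\xi_j^{-1/4}=\frac{2j}{2j-1}\,\mathbb E\,\xi_j^{3/4}\le\frac{2j}{2j-1}\le\frac{j+1}j .
$$

The product telescopes to (6).

In the Haar case, use the QR decomposition: a Gaussian matrix equals $OR$, where $O$ is Haar and $R$ is upper triangular and independent of $O$. Its leading minor is $\det O_{II}\det R_{II}$. Thus $\xi_{\rm Gauss}=\xi_{\rm Haar}\,\eta$, where $\eta$ is independent of $\xi_{\rm Haar}$ and has mean one. Since $\mathbb E\,\eta^{-1/4}\ge1$, (6) follows.

Now $\mathbb EZ_k=1$, and convexity of $x^{-1/4}$ gives $\mathbb EZ_k^{-1/4}\le N+1$. By Markov's inequality,

$$
\mathbb P\big(|\log Z_k|>16\log N\big)\le N^{-16}+(N+1)N^{-4}.
$$

The sum of these bounds over $k\le N$ and over $N$ is finite. ∎

### 3.3 S-transform for Jacobians

The next lemma multiplies two factors. The left factor may depend on the rotation between them through a single vector, as happens in a network.

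**Lemma 5.** *Let $O$ be Haar orthogonal and independent of a $\sigma$-field $\mathcal F$. Let the matrix $B$ and the vector $v$ be determined by $\mathcal F$, and the matrix $A$ by $\mathcal F$ and $Ov$. Suppose that $\rho_{AA^T}\to\alpha$ and $\rho_{BB^T}\to\beta$ almost surely, and put $C=AOB$. Then $\rho_{CC^T}$ converges almost surely to a law with S-transform $S_\alpha S_\beta$.*

*Proof.* Suppose first that $O$ is independent of $(A,B)$, as it is when $v=0$. By the singular value decomposition and Haar invariance, we may take $A$ and $B$ diagonal. The Cauchy–Binet formula gives

$$
e_k(CC^T)=\sum_{|I|=|I'|=k}(\det A_{II})^2\,(\det O_{II'})^2\,(\det B_{I'I'})^2 .
$$

It also gives $\sum_{I'}(\det O_{II'})^2=1$, so each squared minor of $O$ has mean $1/\binom Nk$. Therefore

$$
\bar e_k(CC^T)=\bar e_k(AA^T)\;\bar e_k(BB^T)\;Z_k, \tag{7}
$$

with $Z_k$ as in Lemma 4. (If $k$ exceeds the rank of $A$ or $B$, both sides vanish and any weights will do.)

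Put $a_k=a_k(AA^T)\,a_k(BB^T)$, which is nondecreasing. Lemmas 2 and 3, applied to each factor, show that $a_{\lceil tN\rceil}\to S_\alpha(-t)S_\beta(-t)$. By (7) and Lemma 4, $\bar e_k(CC^T)=e^{o(N)}/(a_1\cdots a_k)$. The converse directions of Lemmas 3 and 2 now give the claim.

For $v\ne0$ we use a form of the invariance argument in [6, 7]. Let $y$ be $|v|$ times a fresh uniform unit vector. Let $R$ be the hyperplane reflection exchanging $Ov$ and $y$, and put $O'=RO$. Then $O'v=y$.

Given $(\mathcal F,Ov,y)$, the law of $O$ is invariant under right multiplication by orthogonal matrices fixing $v$, and hence so is the law of $O'$. So $O'$ is conditionally uniform among the orthogonal matrices sending $v$ to $y$. Averaging over $y$ shows that $O'$ is Haar and independent of $(\mathcal F,Ov)$.

The first case therefore applies to $C'=AO'B$. Since $C-C'$ has rank at most one, interlacing shows that the distribution functions of $\rho_{CC^T}$ and $\rho_{C'C'^T}$ differ by at most $2/N$. ∎

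**Theorem 1.** *For each depth $L$, almost surely as $N\to\infty$, $\rho_{JJ^T}$ converges to the nonrandom law $\rho_L$ determined by*

$$
S_{\rho_L}(z)=S_\omega(z)^L\prod_{l=1}^LS_{\nu_l}(z),\qquad-1<z<0. \tag{8}
$$

*Proof.* Let $J^l$ be the Jacobian of the first $l$ layers, with $J^0=\mathbf 1$. We pass from $J^{l-1}$ to $J^l$ by applying Lemma 5 twice. First take $(A,O,B)=(P^l,V^l,J^{l-1})$, which are independent. Then take

$$
(A,O,B)=(D^l,\;U^l,\;P^lV^lJ^{l-1}),\qquad v=P^lV^lx^{l-1},
$$

with $\mathcal F$ generated by $P^l,V^l,b^l$ and the earlier layers. This is allowed because $D^l=\operatorname{diag}\phi'(U^lv+b^l)$, and Lemma 1 supplies its limiting spectrum. The two steps multiply the S-transform by $S_\omega$ and by $S_{\nu_l}$. ∎

### 3.4 Master Equation and Moments

Suppose that the network is at a fixed point and $\mu_1>0$. As in [3], label each limiting transform by its matrix, so that (8) reads $S_{JJ^T}=S_{D^2}^LS_{W^TW}^L$.

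For $z<0$ put $m=M_{JJ^T}(z)\in(-1,0)$, so that $S_{JJ^T}(m)=(1+m)/(zm)$. Take positive $L$th roots in (8) and substitute into $M_{D^2}^{-1}(m)=(1+m)/(mS_{D^2}(m))$. This gives

$$
m=M_{D^2}\!\left(S_{W^TW}(m)\,\frac{1+m}{m}\left(\frac{zm}{1+m}\right)^{1/L}\right). \tag{9}
$$

This is the master equation of [3], with the branch of the root specified. It persists under analytic continuation from the negative axis. In particular, if $\phi'$ is bounded, all the laws have compact support and (9) holds for all complex $z$ near infinity.

By (4), when S-transforms multiply, means multiply and the ratios of variance to squared mean add. Writing $\gamma=\operatorname{Var}(\omega)/\sigma_w^4$, which is $-s_1$ in the notation of [3], we find

$$
\int\lambda\,d\rho_L=\chi^L,\qquad\operatorname{Var}(\rho_L)=\chi^{2L}\,L\left(\frac{\mu_2}{\mu_1^2}-1+\gamma\right). \tag{10}
$$

## 4 SPECIAL CASES

### 4.1 Nonlinearities

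If $\phi'(\sqrt{q^*}h)^2$ is Bernoulli with mean $p$, then $T(s)=ps/(1+s)$. Hence

$$
S_{D^2}(z)=\frac{1+z}{p+z}\quad(-p<z<0),\qquad\frac{\mu_2}{\mu_1^2}=\frac1p .
$$

Here $p=1$ for linear networks, $p=1/2$ for ReLU, and $p=\operatorname{erf}(1/\sqrt{2q^*})$ for Hard Tanh. By (10), a critical ReLU network has variance at least $L$, whatever its weights.

### 4.2 Weights

Orthogonal weights have $S_{W^TW}=\sigma_w^{-2}$ and $\gamma=0$.

Now let $P$ have independent $\mathcal N(0,\sigma_w^2/N)$ entries. Each squared $k\times k$ minor has mean $k!\,(\sigma_w^2/N)^k$, so Cauchy–Binet gives

$$
\bar e_k(PP^T)=Z_k\prod_{j=1}^k\frac{\sigma_w^2(N-j+1)}N,
$$

where $Z_k$ is the equally weighted average in Lemma 4. Lemmas 3 and 2 show that $\rho_{PP^T}$ converges almost surely, with

$$
S_{W^TW}(z)=\frac1{\sigma_w^2(1+z)} .
$$

By (4), the limit has mean $\sigma_w^2$ and $\gamma=1$. Also $\|P\|\le C\sigma_w$ with probability at least $1-2e^{-N}$, for an absolute constant $C$ [22, Theorem 4.4.5]. Gaussian weights therefore satisfy the assumptions of Section 2.1.

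## 5 UNIVERSALITY AT LARGE DEPTH

We now let $L\to\infty$ in the infinite-width laws $\rho_L$, allowing $\sigma_w$, $\sigma_b$ and $q^*$ to depend on $L$. The double scaling limit of [3] keeps $\phi$ fixed and requires

$$
\chi=1,\qquad q^*\to0,\qquad L\left(\frac{\mu_2}{\mu_1^2}-1\right)\to\sigma_0^2\in(0,\infty). \tag{11}
$$

Section S1 of the supplementary material shows how to realize this scaling.

**Theorem 2.** *Take orthogonal weights and assume (11).*

*(a) If $\phi'^2\in\{0,1\}$ almost everywhere, then $\rho_L$ converges to the law with*

$$
S^{\rm Bernoulli}(z)=e^{-\sigma_0^2z/(1+z)} .
$$

*(b) If $\phi'(0)\ne0$, and $\phi'$ is continuous and nonconstant on some interval $[-r_0,r_0]$, then $\rho_L$ converges to the law with*

$$
S^{\rm Smooth}(z)=e^{-\sigma_0^2z} .
$$

*Both limits have mean $1$ and variance $\sigma_0^2$.*

*(c) Suppose instead that the weight ensemble is fixed up to scale and $\omega$ is not a point mass. Then, for any sequence of critical networks with any nonlinearities, $\operatorname{Var}(\rho_L)\to\infty$ and $\rho_L\to\delta_0$.*

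Part (a) includes Hard Tanh and shifted ReLU. Part (b) includes Erf, tanh and SiLU.

*Proof.* Let $Y=\phi'(\sqrt{q^*}h)^2/\mu_1$, which has mean one. For critical orthogonal networks, (8) says that $S_{\rho_L}=S_Y^L$. Consider the measure

$$
\kappa_L(dy)=L\,(y-1)^2\,\mathbb P(Y\in dy),
$$

whose total mass tends to $\sigma_0^2$. We claim that if $\kappa_L$ converges weakly to a finite measure $\kappa$ on $[0,\infty)$, then

$$
S_{\rho_L}(-t)\to e^{c_0},\qquad c_0=t\int\frac{\kappa(dy)}{1-t+ty}. \tag{12}
$$

To see this, fix a real number $c$ and apply (2) to $Y$ with $a=1+c/L$:

$$
L\,\Delta(a)=c-t\,\mathbb E\,\frac{\big(\sqrt L\,(Y-1)+cY/\sqrt L\big)^2}{1-t+taY}.
$$

In mean square, $\sqrt L(Y-1)$ is bounded and $cY/\sqrt L$ tends to zero. Also $1/(1-t+tay)$ tends to the bounded function $1/(1-t+ty)$ uniformly in $y\ge0$. Hence $L\Delta(a)\to c-c_0$. By (2), $S_Y(-t)$ is eventually above $1+c/L$ if $c<c_0$, and below it if $c>c_0$. So $L(S_Y(-t)-1)\to c_0$, which proves (12).

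Lemma 2 turns (12) into convergence of $\rho_L$, and (4) gives the mean and variance of the limit. It remains to show that $\kappa=\sigma_0^2\delta_0$ in case (a) and $\kappa=\sigma_0^2\delta_1$ in case (b).

*The Bernoulli class.* Here $Y=1/p$ with probability $p=\mu_1$, and $Y=0$ otherwise. The total mass of $\kappa_L$ is $L(1-p)/p\to\sigma_0^2$, so $p\to1$. The atom at zero then has mass $L(1-p)\to\sigma_0^2$, and thus $\kappa_L\to\sigma_0^2\delta_0$.

*The smooth class.* Put $f=\phi'^2$. It is continuous and nonconstant on $[-r_0,r_0]$, and $\mu_1\to f(0)>0$ by dominated convergence. Given $\varepsilon>0$, continuity lets us choose $r\in(0,r_0]$ such that

$$
0<\max_{|x|\le r}|f(x)-f(0)|\le\varepsilon .
$$

The masses contributed to $\kappa_L$ by pre-activations outside and inside $[-r,r]$ have ratio

$$
\frac{\int_{|x|>r}(f(x)-\mu_1)^2\,e^{(r^2-x^2)/(2q^*)}\,dx}{\int_{|x|\le r}(f(x)-\mu_1)^2\,e^{(r^2-x^2)/(2q^*)}\,dx}.
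$$

As $q^*\to0$, the numerator tends to zero by dominated convergence. The denominator is at least $\int_{-r}^r(f-\mu_1)^2dx$, which has a positive limit. So all but $o(1)$ of the mass of $\kappa_L$ lies within $\varepsilon/f(0)+o(1)$ of $1$. Since $\varepsilon$ is arbitrary, $\kappa_L\to\sigma_0^2\delta_1$.

*Other weight ensembles.* Here $\gamma>0$, so (10) gives $\operatorname{Var}(\rho_L)\ge L\gamma\to\infty$. Let $\bar\omega$ be $\omega$ rescaled to have mean one. By (8) and (3),

$$
S_{\rho_L}(-t)=S_Y(-t)^L\,S_{\bar\omega}(-t)^L\ge S_{\bar\omega}(-t)^L\to\infty .
$$

Lemma 2 gives $\rho_L\to\delta_0$. ∎

The shapes of the two limits follow from their S-transforms, as shown in Section S2. The Bernoulli law has a density on $(0,e\sigma_0^2)$ and, when $\sigma_0<1$, an atom of mass $1-\sigma_0^2$ at $e^{\sigma_0^2}$. The smooth law has a density on the interval with endpoints

$$
\lambda_\pm=\left(1+\tfrac12\sigma_0^2\pm d\right)e^{-\sigma_0^2/2\,\pm\,d},\qquad d=\sigma_0\sqrt{1+\sigma_0^2/4}. \tag{13}
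$$

## 6 DISCUSSION

The master equation and the universal limits of [3] rest on two identities. Identity (7) says that normalized coefficients multiply up to an average of squared minors, and that average is controlled by one moment of one minor. Identity (2) yields the variance, both universality classes, and the need for orthogonal weights. Singular factors and unbounded slopes require no truncation.

The argument also gives somewhat more than [3]. There the smooth limit is derived when the second or third Taylor coefficient of $\phi$ is nonzero, and a footnote suggests that any nonzero higher coefficient should suffice. Theorem 2(b) confirms this without a Taylor expansion. Theorem 2(c) shows that other ensembles fail in a strong sense: all but a vanishing fraction of the singular values collapse to zero. Formula (12), which has the Lévy–Khintchine form of Bercovici and Voiculescu [23], identifies the limit whenever $\kappa_L$ converges.

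The method addresses the spectrum of the Jacobian itself, with the width sent to infinity before the depth, as in [3]. It does not give the joint asymptotic freeness proved in [4, 6], or the extension to non-Gaussian i.i.d. weights in [24].

---

# Supplementary Material

The proofs of Theorems 1 and 2 do not depend on this material.

## S1 Existence of the double scaling

Suppose that $\phi$ is locally absolutely continuous and nonconstant, with $\phi(0)=0$. The Gaussian Poincaré inequality states that $\operatorname{Var}\psi(\sqrt q\,h)\le q\,\mathbb E\,\psi'(\sqrt q\,h)^2$. Apply it to the odd extensions of $\phi$ from each half-line, and average. This gives $\mathbb E\,\phi(\sqrt{q^*}h)^2\le q^*\mu_1$. Hence every $q^*>0$ is a critical fixed point, for the parameters

$$
\sigma_w^2=\frac1{\mu_1},\qquad\sigma_b^2=q^*-\frac{\mathbb E\,\phi(\sqrt{q^*}h)^2}{\mu_1}\ge0 .
$$

Suppose further that $\phi$ is as in Theorem 2(b), or as in Theorem 2(a) with $p<1$ and $p\to1$ as $q^*\to0$. Then $\mu_2/\mu_1^2-1$ is a positive continuous function of $q^*$ that tends to zero with $q^*$. By the intermediate value theorem, for large $L$ it equals $\sigma_0^2/L$ at some $q^*(L)$, with $q^*(L)\to0$. This realizes (11).

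## S2 Shapes of the limiting spectra

Write $\sigma=\sigma_0$. Both S-transforms are finite on all of $(-1,0)$, so neither law has an atom at zero. In particular, the singularity of the Bernoulli law at the origin, which [3] describes as a delta peak, carries no point mass.

**Bernoulli law.** For $z<0$ put $w=-\sigma^2M(z)/(1+M(z))>0$. The relation $S(M)=(1+M)/(zM)$ becomes $we^w=-\sigma^2/z$. Hence

$$
G(z)=\frac1z\,\frac{\sigma^2}{\sigma^2+W_0(-\sigma^2/z)},
$$

where $W_0$ is the principal Lambert function. By analytic continuation, this holds off $[0,\infty)$.

The function $W_0$ is analytic off $(-\infty,-1/e]$ and has nonreal boundary values on $(-\infty,-1/e)$. Stieltjes inversion therefore gives a positive density on $(0,e\sigma^2)$. Outside $[0,e\sigma^2]$, the only possible singularity of $G$ is a pole where $W_0=-\sigma^2$. The real values of $W_0$ off its cut form $(-1,\infty)$, so this pole exists exactly when $\sigma<1$, and it lies at $z=e^{\sigma^2}$. Since $dw/dz=-w/(z(1+w))$, its residue is $1-\sigma^2$.

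**Smooth law.** Up to a dilation, this is the law whose support was computed by Biane [25], and we use a conformal mapping argument of the same kind. For $z<0$ we have $H(M(z))=z$, where

$$
H(m)=(1+1/m)\,e^{\sigma^2m}.
$$

Thus, near infinity, $M$ is the local inverse of $H$ at its simple pole $m=0$.

Let $m=x-iy$ with $y>0$, and put $Q(m)=\int_{-1}^0|m-u|^{-2}du$. From $\log(1+1/m)=\int_{-1}^0(m-u)^{-1}du$ we get

$$
\arg H(m)=y\,\big(Q(m)-\sigma^2\big),\qquad0<y\,Q(m)<\pi .
$$

The function $Q$ decreases strictly to zero as $y$ increases. At $y=0$ it is infinite on $[-1,0]$ and equals $1/(x(x+1))$ elsewhere. So $\Omega=\{y>0,\ Q>\sigma^2\}$ is a Jordan domain. Its boundary consists of the segment $[m_-,m_+]$, where $m_\pm$ solve $m(m+1)=\sigma^{-2}$, and an arc on which $Q=\sigma^2$ and hence $H>0$.

The map $H$ sends $\Omega$ into the upper half-plane and $\partial\Omega$ into $\mathbb R\cup\{\infty\}$, so it is proper. Its only pole on $\overline\Omega$ is simple, so it has degree one. Its inverse agrees with $M$ near infinity, hence on the whole upper half-plane.

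By Carathéodory's theorem, this conformal map extends to a homeomorphism of the closures. So $M$ is continuous up to the real line, and is nonreal there exactly on the image of the open arc. The law therefore has a density, which is positive exactly between $H(m_-)$ and $H(m_+)$. Substituting $\sigma^2m_\pm=-\sigma^2/2\pm d$ and $1/m_\pm=\sigma^2(1+m_\pm)$ gives (13).
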